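# On the Complexity of Representation Learning under Coverable Latent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual bandit, not knowing which representation in a set $\Phi$ is correct costs a factor polynomial in the number of actions and logarithmic in $|\Phi|$. When actions also move the state, comparable guarantees require special latent dynamics, completeness assumptions, or a simulator. We show that *coverability* of the latent dynamics is enough on its own, up to a quasi-polynomial overhead. Given a set of decoders $\Phi$ and a set of latent models $\mathcal M$, an $\varepsilon$-optimal policy can be learned from $(CAH/\varepsilon)^{O(\log H)}\log(|\Phi||\mathcal M|)$ online episodes, where $C$ is the coverability, $A$ the number of actions and $H$ the horizon. The latent space may be arbitrarily large, the dynamics may have any rank, and the observations may depend on an unmodeled exogenous context with arbitrary correlations over time. The proof builds exploration policies that are stable functions of observable distributions. Representations that cannot be told apart therefore explore in the same way. Whether the bound can be made polynomial remains open.

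## 1 Introduction

A learner that acts on raw observations is often given a set $\Phi$ of candidate representations, one of which makes the problem simple. Tirinzoni et al. (2023) studied what it costs not to know which one in contextual linear bandits. In the worst case, a factor polynomial in the number of actions $A$ and logarithmic in $|\Phi|$ suffices for any context distribution, and they proved that the dependence on $A$ cannot be removed. In a one-step problem, $A$ measures how well a single distribution can cover everything the learner might do. Its multi-step analogue is the *coverability* of Xie et al. (2023). When the representation is given, coverability and a finite set of models suffice for polynomial sample complexity (Amortila et al., 2024c).

Much less is known when the representation must be learned. The problem is solved for tabular latent dynamics with memoryless observation noise (Du et al., 2019; Misra et al., 2020; Mhammedi et al., 2023). Amortila et al. (2024a) showed that most tractable classes of latent dynamics become intractable behind an unknown decoder. Their positive result needs the stronger condition of *pushforward* coverability, and the coverable case was left open.

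Temporally correlated noise is an obstacle even for tabular dynamics. Guarantees for this *exogenous block MDP* problem need near-deterministic transitions (Efroni et al., 2022a), factored observations (Efroni et al., 2022b), or resets (Mhammedi et al., 2024). Generic algorithms for coverable MDPs need Bellman completeness or realizable density ratios (Xie et al., 2023; Amortila et al., 2024b), and a set of decoders provides neither. Lower bounds for policy learning also show that coverage can be insufficient under weaker forms of realizability (Li, 2026). To our knowledge, the only bounds for general coverable latent dynamics are exponential in $H$ or polynomial in the number of representations. This leads to the question:

> *Does coverability of the latent dynamics alone bound the cost of learning the representation?*

We obtain the following results. **(1)** The answer is positive up to an exponent $O(\log H)$. The bound is logarithmic in $|\Phi|$ and independent of the sizes of the latent and observation spaces. As in contextual bandits, nothing is assumed about the exogenous context beyond decodability. **(2)** The bound follows from a structural fact. If no fixed policy can distinguish a collection of coverable instances, then one policy is near-optimal on average over all of them. **(3)** A polynomial dependence on the coverability is necessary. Moreover, a fully polynomial bound, even for noiseless observations, would also give one for exogenous block MDPs.

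The guarantee is statistical. It is quasi-polynomial rather than polynomial, and the learner is not computationally efficient.

## 2 Preliminaries

We consider episodic problems with finite sets of observations $\mathcal X$, latent states $\mathcal S$ and actions $\mathcal A$. We assume $A:=|\mathcal A|\ge2$ and horizon $H\ge2$. At the start of each episode, a hidden *context*
$$\xi=(s_0,\ g_0,\dots,g_H,\ r_0,\dots,r_{H-1}),\qquad g_h:\mathcal S\to\mathcal X,\quad r_h:\mathcal S\times\mathcal A\to\{0,1\},$$
is drawn from an unknown distribution $\rho$. At step $h$ the learner observes $x_h=g_h(s_h)$, plays $a_h$ and receives $r_h(s_h,a_h)$. The next state is $s_{h+1}\sim T_h(\cdot\mid s_h,a_h)$, drawn independently of $\xi$. The components of $\xi$ may be arbitrarily dependent. Rewards in $[0,1]$ reduce to binary ones by randomized rounding.

A *policy* is a randomized rule that uses the observed history of the episode. We write $J(\pi)$ for its expected total reward.

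The learner knows a finite set $\Phi$ of *decoders* $\phi=(\phi_h:\mathcal X\to\mathcal S)_h$ and a finite set $\mathcal M$ of *latent models*. A latent model is a pair $(T,\pi)$ of transition kernels and a deterministic Markov policy on $\mathcal S$. We call $\theta=(\phi,T,\pi)\in\Theta:=\Phi\times\mathcal M$ a *representation*, and we assume $|\Theta|\ge2$. We drop the step index from decoders and write $\pi_\theta:=\pi\circ\phi$.

**Assumption 1 (Realizability).** For some $\theta=(\phi,T,\pi)\in\Theta$, the latent state follows $T$, and almost surely $\phi(g_h(s))=s$ for all $h$ and $s$.

Let $m_{t,h}(z\mid s)$ be the largest probability with which a latent policy moves from $s$ at step $t$ to $z$ at step $h$.

**Assumption 2 (Coverability).** For a known $C\ge1$ and all $h$, $\ \mathbb E\sum_z m_{0,h}(z\mid s_0)\le C$.

The left-hand side equals $\sum_z\max_\pi\mathbb P^\pi(s_h=z)$. This is the coverability coefficient of Xie et al. (2023), computed on latent states. An *instance* is a pair $(\theta,\rho)$ satisfying both assumptions.

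**Definition 1 (Representation learning problem).** The learner knows $\Theta$ and $C$, interacts with an unknown instance $(\theta,\rho)$ for $n$ episodes, and outputs a policy $\hat\pi$. Its *risk* is $\mathbb E[J(\pi_\theta)-J(\hat\pi)]$.

We say that rewards are *latent* if the variables $r_h(s,a)$ are independent of each other and of $(s_0,g)$, and $\pi$ is optimal for their means. In this standard case $\pi_\theta$ is optimal among all policies, because every policy becomes a latent policy once $g$ is fixed.

**Notation.** The Hellinger distance is $\mathrm{He}(P,P'):=\|\sqrt P-\sqrt{P'}\|_2$. It is a metric, it does not increase under a common Markov kernel, and it satisfies $\|P-P'\|_1\le2\,\mathrm{He}(P,P')$ and $\mathrm{He}^2\le\mathrm{KL}$. A *window* is an interval $[t,h]$ with $0\le t<h\le H$. For a target accuracy $\varepsilon\in(0,1]$ we set
$$K:=\lceil 20AH^4C/\varepsilon\rceil,\qquad k:=\lceil\log_2H\rceil,\qquad \eta:=K^{-26k-3}.$$

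## 3 Sample Complexity Upper Bound

**Theorem 1.** *There is a learner that uses*
$$n=\big\lceil K^{52k+7}\log|\Theta|\big\rceil=(CAH/\varepsilon)^{O(\log H)}\log(|\Phi||\mathcal M|)$$
*episodes and has risk at most $\varepsilon$ on every instance.*

The proof is in Appendix E. We have not optimized the constants. Since $J(\pi_\theta)-J(\hat\pi)\ge-H$, one run is within $2\varepsilon$ of $J(\pi_\theta)$ with probability at least $\varepsilon/(H+2\varepsilon)$. Repeating the run and evaluating the outputs gives a high-probability guarantee of the same form.

### 3.1 Indistinguishable Representations Share a Good Policy

Let $q$ be a distribution over $\Theta$, and attach an instance $(\theta,\rho_\theta)$ to each $\theta$ in its support. We write $P_\theta^\pi$ for the law of the observed episode under policy $\pi$, and $J_\theta(\pi)$ for its value.

**Theorem 2.** *Suppose that every policy $\pi$ satisfies*
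$$\mathbb E_{\theta,\theta'\sim q}\,\mathrm{He}^2(P_\theta^\pi,P_{\theta'}^\pi)\le\eta^2,\tag{1}$$
*where $\theta$ and $\theta'$ are independent. Then some policy $\hat\pi$ satisfies $\mathbb E_{\theta\sim q}[J_\theta(\pi_\theta)-J_\theta(\hat\pi)]\le\varepsilon/2$.*

Thus a Bayesian learner can always either gain information about the representation or stop. Theorem 1 follows by minimax duality.

Condition (1) concerns only policies chosen without knowing $\theta$. It says nothing directly about $\pi_\theta$ in its own instance. The difficulty is that a policy built on a wrong decoder reacts to the context, and so correlates the latent state with it. This biases the data used at the next step. An induction over steps then multiplies the error $H$ times.

### 3.2 Canonical Exploration Policies

For each kernel $T$ and window $[t,h]$ we construct a latent policy $\mu_{t,h}$. Let $P_{t,h}(z\mid s)$ be the probability that it moves from $s$ to $z$, and let $P_{t,t}$ be the identity. We write $\mu^\theta_{t,h}$ for this policy when it is built from the kernel of $\theta$ and run through the decoder of $\theta$.

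The policy $\mu_{t,t+1}$ is uniform. For a longer window, $\mu_{t,h}$ is defined from a *probe*. This is a random concatenation of at most four canonical policies for windows of half the length, and possibly one uniform action. The construction (Appendix B) has two steps.

**Step 1. Weigh the target states.** A zero-sum game assigns to each $z$ a weight that stands in for $m_{t,h}(z\mid s)$. Coverability bounds the total weight.

**Step 2. Cover the weights.** A regularized zero-sum game finds a flow that delivers to as many states as possible a fixed fraction of their weight. The policy follows this flow.

Both payoffs are bounded expectations under the probe. Allowing the players to use observations in place of latent states does not change the solutions. Hence two representations whose probes produce similar observations have similar canonical policies.

Coverability does not imply that one policy covers every state. For example, the agent may enter a binary tree with $1/\delta$ leaves with probability $\delta$, while $C\le2$. We therefore cover each policy only after removing a small set of its trajectories.

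**Lemma 1 (Coverage).** *In any instance, for every Markov latent policy $\pi$ there are events $\mathcal C_0\supseteq\dots\supseteq\mathcal C_H$, with $\mathcal C_0$ certain and $\mathcal C_u$ determined by $s_0,\dots,s_u$, such that*
$$\mathbb P^\pi(\mathcal C_u,\ s_u=z\mid s_0)\le K\,P_{0,u}(z\mid s_0),\qquad \mathbb P^\pi(\mathcal C_H^c)\le 3H^3C/K .$$

For a policy $\kappa$, let $P_\theta^{\kappa,\mu}$ be the law of the observed history up to $x_h$ when $\kappa$ is used before step $t$ and $\mu$ is used on $[t,h]$.

**Lemma 2 (Stability).** *Fix instances $(\theta,\rho)$ and $(\theta',\rho')$, a policy $\kappa$, and a window with $h-t\ge2$. In each instance, run $\kappa$ and then the probe of that instance's own representation. Let $P$ and $P'$ be the resulting laws of $(e,x_t,a_t,\dots,x_h)$, where $e$ is the random index of the probe. Then*
$$\mathrm{He}\Big(P_\theta^{\kappa,\,\mu^\theta_{t,h}},\ P_\theta^{\kappa,\,\mu^{\theta'}_{t,h}}\Big)\le K^{25}\,\mathrm{He}(P,P').$$

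The bound is linear in $\mathrm{He}(P,P')$ and has no additive term. In particular, the trajectories removed in Lemma 1 do not enter it. Errors are therefore multiplied only $\log_2H$ times.

Several ingredients come from earlier work. Conditioning on a future observation to filter exogenous noise is the idea of multi-step inverse models (Efroni et al., 2022a; Lamb et al., 2023). Regularized primal-dual programs and clipped occupancies appear in Zhan et al. (2022) and Huang et al. (2023), and the halving recursion follows Savitch (1970). The last step of Theorem 2 is policy search by dynamic programming (Bagnell et al., 2003). The Bayesian reduction follows Russo and Van Roy (2016) and Lattimore and Szepesvári (2019), with information measured only about part of the instance as in Liu et al. (2025).

## 4 Complexity of Representation Learning

We now examine how far Theorem 1 could be improved. Proofs are in Appendix F.

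### 4.1 The cost of representation learning is at least the coverability

With a single latent model and a given decoder, no samples are needed. Any samples required with an unknown decoder are then a pure cost of representation learning. The next example is in the spirit of the lower bound of Amortila et al. (2024a).

**Proposition 1.** *For every $j\ge1$ there is a problem with $A=2$, $H=j+1$, $|\mathcal M|=1$ and $|\Phi|=C=2^j$ on which every learner that uses $n$ episodes has worst-case risk at least $1-(n+1)/C$.*

Coverability thus plays the role that the number of actions plays in the worst-case lower bound of Tirinzoni et al. (2023).

### 4.2 Removing the observation noise does not make the problem easier

Call an instance *noiseless* if its rewards are latent and the maps $g_h$ are deterministic.

**Proposition 2.** *Fix $A,H,C,|\Phi|,|\mathcal M|$ and $\varepsilon$. Suppose that, for every problem with these parameters, $n$ episodes suffice for risk $\varepsilon$ on noiseless instances. Then $n$ episodes suffice for risk $2\varepsilon$ on all instances with latent rewards and a fixed initial latent state.*

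A large coverable latent space can therefore hide an arbitrary exogenous process. Any solution for ordinary rich observations must also handle exogenous noise.

## 5 Specific Representation Structures

### 5.1 Large Uncontrolled Components

Let $s=(y,w)$, where $y$ takes $Y$ values and $w$ is a Markov chain that depends on neither $y$ nor the actions. The transitions of $y$ and the rewards may depend on $w$. An example is an inventory level driven by a high-dimensional demand process. Since $m_{0,h}((y,w)\mid s_0)\le\mathbb P(w_h=w\mid w_0)$, we have $C\le Y$.

The rank and the pushforward coverability can both be as large as the number of values of $w$. Theorem 1 does not depend on that number.

### 5.2 Low-Rank Dynamics

If every $T_h$ has rank at most $d$, then $C\le d$ (Huang et al., 2023). Theorem 1 gives $(dAH/\varepsilon)^{O(\log H)}\log|\Theta|$ episodes under arbitrary exogenous noise.

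### 5.3 Exogenous Block MDPs

Here $|\mathcal S|=S$, rewards are latent, and the latent model is completely unknown. The maps $g_h$ are generated by an exogenous Markov chain.

**Corollary 1.** *Exogenous block MDPs with arbitrary stochastic dynamics can be learned to risk $\varepsilon$ from $(SAH/\varepsilon)^{O(\log H)}\log(2|\Phi|)$ online episodes.*

## 6 Discussion

Coverability bounds the cost of learning a Markov representation, from below linearly and from above quasi-polynomially. No completeness, reachability, mixing or reset assumption is needed.

Three questions remain. **1)** Can the exponent $O(\log H)$ be made constant? By Proposition 2 and the discretization used for Corollary 1, this would give polynomial sample complexity for exogenous block MDPs. **2)** Can coverability be replaced by average-case notions such as $L_1$-coverability (Amortila et al., 2024c)? **3)** Can the canonical policies be computed with an optimization oracle over $\Theta$?

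## A Notation

| Symbol | Meaning |
|---|---|
| $[t,h]$, $\ell=h-t$, $s$ | Current window, its length, and its initial latent state |
| $\alpha_u$, $\beta_u$ | Laws produced by the probe before and after step $u$ |
| $\lambda_u$ | Law of $s_u$ under the probe |
| $\hat m$, $b$ | Value of the reachability game, and its density $\hat m/\lambda_h$ |
| $d_u$, $\iota_u$ | Outflow and inflow at step $u$ |
| $B=K^{10}$, $\tau=K^{-7}$, $\sigma=K^{-3}$ | Payoff bound, regularization, smoothing |
| $(T_uV)(y,a)$ | $\sum_{y'}T_u(y'\mid y,a)V(y')$ |

We use $K\ge20AH^4$ without further mention.

## B Construction of the Canonical Policies

Fix $T$. We proceed by induction on the window length. Fix $[t,h]$ with $\ell\ge2$ and a state $s=s_t$. All objects below may depend on $s$. Sums over $u$ run over $t\le u<h$ unless stated otherwise.

### B.1 The Probe

For $t\le t'\le h'\le h$, let $c=\lfloor(t'+h')/2\rfloor$, and call $[t',c]$ and $[c,h']$ the *halves* of $[t',h']$. They may be empty, and their lengths are at most $\lceil\ell/2\rceil<\ell$. Let $\nu_{t',h'}$ run $\mu_{t',c}$ and then $\mu_{c,h'}$. Let $\alpha_u(\cdot)$ be the law of $s_u$ under $\nu_{t,u}$ started at $s$. Let $\beta_u(\cdot\mid y)$ be the law of $s_h$ under $\nu_{u,h}$ started at $y$.

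The probe draws $e$ uniformly from $\{t,\dots,h-1\}\times\{+,-\}$.

- If $e=(u,-)$, it runs $\nu_{t,u}$ and then $\nu_{u,h}$.
- If $e=(u,+)$, it runs $\nu_{t,u}$, plays a uniform action, and then runs $\nu_{u+1,h}$.

We write $\mathbb E_s$ for expectation under the probe. With $\chi_u:=2\ell A\,\mathbb 1\{e=(u,+)\}\le K$, every function $f$ satisfies
$$\mathbb E_s[\chi_uf(s_u,a_u,s_{u+1},s_h)]=\sum_{y,a,y',z}\alpha_u(y)\,T_u(y'\mid y,a)\,\beta_{u+1}(z\mid y')\,f(y,a,y',z).\tag{2}$$

### B.2 The Reachability Game

Fix a target $z$. For $t\le u<h$, the maximizer chooses $w_u(y,a)\in[0,K^4]$ and the minimizer chooses $v_u(y)\in[1,K^5]$. Set $v_h\equiv1$ and $V_u(y):=v_u(y)\beta_u(z\mid y)$. The payoff is
$$G_z(w,v):=V_t(s)+\sum_{u,y,a}\alpha_u(y)\,w_u(y,a)\left[\frac{(T_uV_{u+1})(y,a)}{v_u(y)}-\beta_u(z\mid y)\right].$$
It is continuous, linear in $w$ and convex in $\log v$, so it has a saddle point. Fix one, and let $\hat m(z)$ be the value. Taking $w=0$ shows that $\hat m(z)\ge0$.

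By (2), $G_z(w,v)=\mathbb E_s[\mathbb 1\{s_h=z\}\,\gamma(w,v)]$, where
$$\gamma(w,v):=\sum_u\left[\chi_u\,w_u(s_u,a_u)\frac{v_{u+1}(s_{u+1})}{v_u(s_u)}+2\ell\,\mathbb 1\{e=(u,-)\}\Big(\mathbb 1\{u=t\}\,v_t(s_t)-\sum_aw_u(s_u,a)\Big)\right].$$
Only one term is nonzero, so $|\gamma|\le B$. Hence $\hat m(z)=b(z)\lambda_h(z)$ with $b(z)\in[0,B]$. We set $b(z)=0$ if $\lambda_h(z)=0$.

### B.3 The Cover Game

The maximizer chooses $W_u(y,a)\in[0,K^2]$ for $t\le u<h$. This defines the flows
$$d_u(y,a):=\alpha_u(y)W_u(y,a),\qquad \iota_t:=\mathbb 1_s,\qquad \iota_{u+1}(y'):=\sum_{y,a}d_u(y,a)T_u(y'\mid y,a).$$
We write $d_u(y):=\sum_ad_u(y,a)$. The minimizer chooses $U_u(y)\in[0,1]$ for $t\le u\le h$. Let
$$\mathcal L(W,U):=\sum_{u,y}U_u(y)\big(\iota_u(y)-d_u(y)\big)+\sum_z\Big(U_h(z)\,\iota_h(z)+(1-U_h(z))\tfrac2K\hat m(z)\Big).$$
By (2), this is also an expectation under the probe:
$$\mathcal L(W,U)=\mathbb E_s\Big[U_t(s_t)+\sum_u\chi_uW_u(s_u,a_u)\big(U_{u+1}(s_{u+1})-U_u(s_u)\big)+\tfrac2K\big(1-U_h(s_h)\big)b(s_h)\Big].\tag{3}$$
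Fix a saddle point $(W,U)$ of the concave-convex function
$$\mathcal L_\tau(W,U):=\mathcal L(W,U)-\frac\tau2\,\mathbb E_s\sum_{u,a}W_u(s_u,a)^2+\frac\tau2\,\mathbb E_s\sum_{u=t}^hU_u(s_u)^2 .$$
From now on, $d$ and $\iota$ denote the flows of this $W$.

### B.4 The Policy

Set $\bar\iota_t:=1$ and
$$\bar d_u(y,a):=\mathbb E_s\big[\chi_u\mathbb 1\{a_u=a\}W_u(s_u,a)\mid s_u=y\big],\qquad \bar\iota_{u+1}(y):=\mathbb E_s\big[\chi_uW_u(s_u,a_u)\mid s_{u+1}=y\big],\tag{4}$$
with value $0$ on null events. These numbers lie in $[0,K^3]$. By (2), $d_u=\lambda_u\bar d_u$ and $\iota_u=\lambda_u\bar\iota_u$. Define
$$\psi(x):=\frac{x^2}{x+\sigma}\in[x-\sigma,\,x],\qquad D_u(y):=\max\Big\{\bar\iota_u(y),\ \sum_a\bar d_u(y,a)\Big\}+\sigma .$$

The policy $\mu_{t,h}$ starts *active*. When it is active in state $y$ at step $u$, it plays each action $a$ with probability $\psi(\bar d_u(y,a))/D_u(y)$. With the remaining probability it becomes inactive, and plays uniformly from step $u$ to the end of the window.

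## C Proof of Lemma 1

Fix a Markov latent policy $\pi$. We define the following notions by induction on the window length.

- A path is *clean* on $[t,h]$ if $(s_{t'},s_{h'})$ is good for every window $[t',h']\subseteq[t,h]$.
- It is *almost clean* on $[t,h]$ if this holds for every proper subwindow.
- Let $p_{t,h}(z\mid s):=\mathbb P^\pi(\text{almost clean on }[t,h],\ s_h=z\mid s_t=s)$. The pair $(s,z)$ is *good* for $[t,h]$ if $p_{t,h}(z\mid s)\le KP_{t,h}(z\mid s)$.

All pairs are good for windows of length one, since $K\ge A$. By definition,
$$\mathbb P^\pi(\text{clean on }[t,h],\ s_h=z\mid s_t=s)\le KP_{t,h}(z\mid s).\tag{5}$$

Fix a window with $\ell\ge2$ and an initial state $s$. Write $p(z):=p_{t,h}(z\mid s)$ and $m(z):=m_{t,h}(z\mid s)$.

**Lemma 3.** *For every $z$, $\ p(z)\le\hat m(z)\le2H\,m(z)$.*

*Proof.* **Upper bound.** Starting from $V_h=\mathbb 1_z$, define
$$V_u(y):=\min\Big\{K^5\beta_u(z\mid y),\ \ \beta_u(z\mid y)+\max_a(T_uV_{u+1})(y,a)\Big\}.$$
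Let $v_u=V_u/\beta_u$, with $v_u=K^5$ where $\beta_u=0$. This is a feasible strategy. Since $\beta_u\le m_{u,h}$ and $\max_aT_um_{u+1,h}=m_{u,h}$, induction gives $V_u(y)\le(h-u+1)\,m_{u,h}(z\mid y)$.

The bracket in $G_z$ equals $(T_uV_{u+1}-V_u)/v_u$. It is nonpositive unless $v_u(y)=K^5$, and in that case it is at most $Hm_{u,h}(z\mid y)/K^5$. Moreover $\sum_y\alpha_u(y)m_{u,h}(z\mid y)\le m(z)$. For every $w$ we obtain
$$G_z(w,v)\le(H+1)\,m(z)+\frac{AH^2}{K}\,m(z)\le2H\,m(z).$$

**Lower bound.** Assume $p(z)>0$. Let $\mathcal T$ be the set of state-action paths from $s$ to $z$ that are almost clean and have positive probability under $\pi$. Let $f_u(y,a)$ be the probability of the paths in $\mathcal T$ with $(s_u,a_u)=(y,a)$.

Such paths are clean on the halves of $[t,u]$ and of $[u,h]$. The Markov property and (5) give $f_u(y,a)\le K^4\alpha_u(y)\beta_u(z\mid y)$. Thus $w_u:=f_u/(\alpha_u\beta_u)$, with $0/0=0$, is feasible.

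Fix any $v$. Along paths in $\mathcal T$, all $V_u$ and $T_uV_{u+1}$ are positive. Using $x-1\ge\log x$,
$$G_z(w,v)\ge V_t(s)+\sum_{\omega\in\mathcal T}\mathbb P^\pi(\omega)\log\prod_u\frac{(T_uV_{u+1})(s_u,a_u)}{V_u(s_u)}=V_t(s)+\sum_{\omega\in\mathcal T}\mathbb P^\pi(\omega)\log\frac{\mathbb P^\pi(\omega)}{V_t(s)\,Q(\omega)},$$
where
$$Q(\omega):=\mathbb P^\pi(\omega)\prod_u\frac{V_{u+1}(s_{u+1})}{(T_uV_{u+1})(s_u,a_u)}.$$
This is the probability of $\omega$ when each transition is tilted by $V_{u+1}$, so $Q(\mathcal T)\le1$. By the log-sum inequality, the last sum is at least $p(z)\log(p(z)/V_t(s))\ge p(z)-V_t(s)$. Hence $G_z(w,v)\ge p(z)$. ∎

**Lemma 4.** *Let $\mathcal B:=\{z:p(z)>KP_{t,h}(z\mid s)\}$. Then $p(\mathcal B)\le\frac{5H}K\sum_zm(z)$.*

*Proof.* Let $F(\iota):=\sum_z\min\{\iota(z),\,2\hat m(z)/K\}$. For any strategy $W'$ with flows $d',\iota'$,
$$\Psi(W'):=\min_U\mathcal L(W',U)=F(\iota'_h)-\sum_{u,y}\big(d'_u(y)-\iota'_u(y)\big)_+ .$$
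Call $W'$ *conservative* if the last sum vanishes. The two regularizers have total range at most $\frac\tau2(HAK^4+H+1)\le K^{-2}$. Hence $\Psi(W)\ge\max\Psi-K^{-2}$.

**The policy realizes the flow.** Let $\tilde\iota_u(y)$ be the probability that $\mu_{t,h}$ arrives at $y$ at step $u$ while active. Let $\tilde d_u(y,a):=\tilde\iota_u(y)\psi(\bar d_u(y,a))/D_u(y)$.

If $\tilde\iota_u\le\iota_u$, then $\tilde\iota_u\le\lambda_uD_u$, so $\tilde d_u\le d_u$ and $\tilde\iota_{u+1}\le\iota_{u+1}$. By induction, $\tilde d$ is the outflow of a feasible conservative strategy with inflow $\tilde\iota\le\iota$.

Since $\sum_a\psi(\bar d_u)\le D_u$, at every state
$$d_u-\tilde d_u\le A\sigma\lambda_u+(\lambda_uD_u-\tilde\iota_u)\frac{\sum_a\psi(\bar d_u)}{D_u}\le(A+1)\sigma\lambda_u+(d_u-\iota_u)_++(\iota_u-\tilde\iota_u).$$
Summing over states and iterating over $u$ gives
$$\|\iota_h-\tilde\iota_h\|_1\le\sum_{u,y}(d_u(y)-\iota_u(y))_++K^{-2}.$$
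Since $F$ is 1-Lipschitz in $\ell_1$,
$$F(\tilde\iota_h)\ge\Psi(W)-K^{-2}\ge\max\Psi-2K^{-2}.\tag{6}$$

**Mixing with $\pi$.** Let $d^\pi_u(y,a):=\mathbb P^\pi(\text{clean on }[t,u],\ s_u=y,\ a_u=a\mid s_t=s)$. By (5) on the halves of $[t,u]$, this is at most $K^2\alpha_u(y)$. It is therefore the outflow of a feasible conservative strategy, and its inflow at step $h$ is at least $p$. The mixture $(1-\frac1K)\tilde d+\frac1Kd^\pi$ is also feasible and conservative.

For $z\in\mathcal B$ we have $\tilde\iota_h(z)\le P_{t,h}(z\mid s)<p(z)/K$. Lemma 3 then gives $(1-\frac1K)\tilde\iota_h(z)+\frac1Kp(z)\le\frac2K\hat m(z)$. Therefore
$$\max\Psi\ge F\Big(\big(1-\tfrac1K\big)\tilde\iota_h+\tfrac1Kp\Big)\ge\big(1-\tfrac1K\big)F(\tilde\iota_h)+\tfrac1Kp(\mathcal B).$$
Together with (6) and Lemma 3, this yields
$$p(\mathcal B)\le F(\tilde\iota_h)+\frac2K\le\frac{4H\sum_zm(z)+2}{K}.$$
The claim follows because $\sum_zm(z)\ge1$ and $H\ge2$. ∎

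To prove Lemma 1, let $\mathcal C_u$ be the event that the path is clean on $[0,u]$. The first claim is (5).

A path that is not clean on $[0,H]$ has a shortest window with a bad pair. That window has length at least two, and the path is almost clean on it. There are at most $H^2/2$ such windows. Finally, $\mathbb E^\pi[m_{t,h}(z\mid s_t)\mid s_0]\le m_{0,h}(z\mid s_0)$. Lemma 4 and Assumption 2 give
$$\mathbb P^\pi(\mathcal C_H^c)\le\frac{H^2}2\cdot\frac{5HC}K\le\frac{3H^3C}K.\qquad∎$$

## D Proof of Lemma 2

Let $\zeta=(e,x_t,a_t,\dots,x_h)$, $\bar P:=(P+P')/2$ and $\delta:=\mathrm{He}(P,P')$. We write $\|\cdot\|$ for the norm of $L^2(\bar P)$. By Cauchy–Schwarz, every function $f$ satisfies
$$\sum_\zeta|f|\,|P-P'|\le2\delta\|f\|.\tag{7}$$
Suppose $f$ is constant on each cell $\Omega$ of a partition. Multiplying by $|f(\Omega)|$, summing over cells and applying (7) shows that
$$|f(\Omega)|\,\bar P(\Omega)\le c\sum_{\zeta\in\Omega}|P-P'|\ \text{ for all }\Omega\quad\Longrightarrow\quad\|f\|\le2c\,\delta.\tag{8}$$

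We view the objects built from $\theta$ as functions of $\zeta$, by substituting $\phi(x_u)$ for $s_u$. The objects built from $\theta'$ are treated in the same way and carry a prime.

**Step 1. Observations give no advantage.** In the first instance, condition on $(\xi,s_t)$. The probe of $\theta$ uses only the true latent states, so the latent path has exactly the law of Appendix B.1. Moreover $x_u=g_u(s_u)$ for fixed injective maps $g_u$.

Under this conditioning, every function of $(x_t,x_u)$ is a function of $s_u$. In particular, the strategies of $\theta'$ become feasible strategies in the games of $\theta$. The same holds with the two instances exchanged.

**Step 2. The weights are close.** Let $\Omega=\{x_t=x,\ x_h=\tilde x\}$. Let $(w,v)$ be the saddle point of $\theta$ for the initial state $\phi(x)$ and the target $\phi(\tilde x)$. Define $(w',v')$ in the same way from $\theta'$.

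Given $(\xi,s_t)$ in the first instance, $\Omega$ is either empty or equal to $\{s_h=\phi(\tilde x)\}$. Step 1 and the saddle-point property in each instance give
$$b(\Omega)P(\Omega)\le\mathbb E_P[\mathbb 1_\Omega\,\gamma(w,v')],\qquad b'(\Omega)P'(\Omega)\ge\mathbb E_{P'}[\mathbb 1_\Omega\,\gamma(w,v')].$$
Subtracting, and arguing symmetrically with $\gamma(w',v)$,
$$|bP(\Omega)-b'P'(\Omega)|\le B\sum_\Omega|P-P'|.$$
Now $(b-b')\bar P=bP-b'P'+\frac{b+b'}2(P'-P)$. So (8) applies with $c=2B$, and
$$\|b-b'\|\le4B\delta.\tag{9}$$

**Step 3. The flows are close.** Let $Y(\zeta)$ be the vector with coordinates $W_u(s_u,a)$ and $U_u(s_u)$, over all $u$ and $a$. By (3), $\mathcal L_\tau$ is the expectation of a quadratic function of $Y$. Take the gradient of this function and reverse the sign of its $W$-coordinates. The result is
$$\Gamma=\tau Y+M_\zeta Y+\mathbf e_{U_t}-\tfrac2K\,b\,\mathbf e_{U_h}.$$
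Here $\mathbf e$ denotes a coordinate vector, and $M_\zeta$ is a skew-symmetric matrix that depends only on $e$ and the actions. In Euclidean norm, $|\Gamma|\le1+3K^3+1+2B/K\le B$.

Let $Z:=Y-Y'$. By Step 1, the first-order conditions at the two saddle points give
$$\mathbb E_P\langle\Gamma,Z\rangle\le0\le\mathbb E_{P'}\langle\Gamma',Z\rangle .$$
By (7), replacing $P$ or $P'$ with $\bar P$ changes either expectation by at most $B\delta\|Z\|$. Thus $\mathbb E_{\bar P}\langle\Gamma-\Gamma',Z\rangle\le2B\delta\|Z\|$.

By skew-symmetry, $\langle\Gamma-\Gamma',Z\rangle\ge\tau|Z|^2-\frac2K|b-b'|\,|Z|$ pointwise. Combining this with (9),
$$\|Z\|\le4B\delta/\tau=4K^{17}\delta .$$

**Step 4. The densities are close.** Each quantity in (4) has the form $\bar f=\mathbb E_s[f\mid s_j]$, with $j\in\{u,u+1\}$, $0\le f\le K^3$ and $|f-f'|\le K|Z|$. By Step 1, $\bar f$ is a version of $\mathbb E_P[f\mid x_t,x_j]$.

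On each cell $\Omega$ of $(x_t,x_j)$ we therefore have
$$\sum_\Omega(f-\bar f)\bar P=\tfrac12\sum_\Omega(f-\bar f)(P'-P).$$
By (8), $\|\bar f-\mathbb E_{\bar P}[f\mid x_t,x_j]\|\le K^3\delta$, and the same holds for $f'$. Conditional expectation is a contraction in $L^2(\bar P)$, so
$$\|\bar f-\bar f'\|\le K\|Z\|+2K^3\delta\le5K^{18}\delta.$$
Hence $R_u:=|\bar\iota_u-\bar\iota'_u|+\sum_a|\bar d_u(\cdot,a)-\bar d'_u(\cdot,a)|$, which is a function of $(x_t,x_u)$, satisfies $\|R_u\|\le K^{19}\delta$.

**Step 5. The policies are close.** An active policy chooses among the $A$ actions and the option of becoming inactive. The square roots of these $A+1$ probabilities are obtained by normalizing the vector
$$\Big(\big(\sqrt{\psi(\bar d_u(y,a))}\big)_a,\ \ \sqrt{D_u(y)-\textstyle\sum_a\psi(\bar d_u(y,a))}\Big).$$

The function $\psi$ is 1-Lipschitz, $\sqrt\psi$ is $\sigma^{-1/2}$-Lipschitz, and the last radicand is at least $\sigma$. The vectors for $\theta$ and $\theta'$ thus differ by at most $2R_u/\sqrt\sigma$, and their norms are at least $\sqrt\sigma$. So the two decision rules are within Hellinger distance $4R_u/\sigma$.

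In the first instance, consider the hybrid that uses the rule of $\theta$ before step $u$ and the rule of $\theta'$ from step $u$ on. Consecutive hybrids differ in one decision. Their squared distance is at most $\mathbb E[\mathbb 1\{\text{active at }u\}(4R_u/\sigma)^2]$, where the expectation is under $\mu^\theta_{t,h}$.

The proof of Lemma 4 showed that $\tilde\iota_u\le\iota_u\le K^3\lambda_u$, and this holds conditionally on $(\xi,s_t)$. The expectation is therefore at most $K^3\,\mathbb E_P(4R_u/\sigma)^2\le2K^3(4K^{22}\delta)^2$. By the triangle inequality, the total distance is at most $4\sqrt2\,HK^{23.5}\delta\le K^{25}\delta$. ∎

## E Proof of Theorems 1 and 2

In a fixed instance, the law of the next reward and observation, given the observed history and the action, does not depend on the policy. Extending two observed histories by the same continuation policy therefore does not increase their Hellinger distance.

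### E.1 Proof of Theorem 2

**Canonical policies agree.** Define
$$\Delta_j:=\sup_{\kappa,\ h-t\le2^j}\Big(\mathbb E_{\theta,\theta'\sim q}\,\mathrm{He}^2\big(P_\theta^{\kappa,\,\mu^\theta_{t,h}},\ P_\theta^{\kappa,\,\mu^{\theta'}_{t,h}}\big)\Big)^{1/2},$$
where $\kappa$ does not depend on $\theta$ or $\theta'$. Clearly $\Delta_0=0$.

Fix $j\ge1$, a policy $\kappa$, a window of length between $2$ and $2^j$, and a probe index $e$. The probe contains at most four canonical policies, each for a window of length at most $2^{j-1}$. Draw $\theta_1,\dots,\theta_4$ independently from $q$.

In instance $\theta$, replace the $i$-th canonical policy of $\theta$ by that of $\theta_i$, in order of increasing $i$. At the $i$-th replacement, the earlier actions are generated by a policy that depends only on $\theta_1,\dots,\theta_{i-1}$. The replacement therefore costs at most $\Delta_{j-1}$ in root-mean-square Hellinger distance.

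After all replacements, the policy is independent of $(\theta,\theta')$. By (1), moving to instance $\theta'$ costs at most $\eta$. Undoing the replacements in that instance costs at most $4\Delta_{j-1}$. By Minkowski's inequality and averaging over $e$, the laws in Lemma 2 satisfy
$$\big(\mathbb E\,\mathrm{He}^2(P,P')\big)^{1/2}\le8\Delta_{j-1}+\eta.$$
Lemma 2 gives $\Delta_j\le K^{25}(8\Delta_{j-1}+\eta)$, and therefore
$$\Delta_k+\eta\le K^{26k}\eta=K^{-3}.\tag{10}$$

**The policy $\hat\pi$.** We define $\hat\pi_u(x_0,x_u)$ backward in $u$. Let $\pi^{\theta,u}$ run $\mu^\theta_{0,u}$, play a uniform action at step $u$, and then follow $\hat\pi$. Let
$$\bar P_u:=\mathbb E_{\theta',\theta''\sim q}\,P_{\theta''}^{\pi^{\theta',u}},$$
and let $S_u$ be the total reward from step $u$ on. Choose
$$\hat\pi_u(x_0,x_u)\in\arg\max_a\ \mathbb E_{\bar P_u}[S_u\mid x_0,\,x_u,\,a_u=a].$$

**Its value.** Fix $\theta=(\phi,T,\pi)$. Given $\xi$, the policy $\hat\pi$ is a Markov latent policy. Let $\hat V_u(s)\ge0$ and $\hat Q_u(s,a)$ be its value functions given $\xi$, with $\hat V_H=0$. Let $\mathcal C_u$ be the events of Lemma 1 for $\pi$, and set
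$$I_u(\theta):=\mathbb E_\theta^{\pi_\theta}\big[\mathbb 1_{\mathcal C_u}\big(\hat Q_u(s_u,a_u)-\hat V_u(s_u)\big)\big].$$
Since the events decrease, telescoping gives $\sum_uI_u(\theta)\ge\mathbb E_\theta^{\pi_\theta}\sum_u\mathbb 1_{\mathcal C_u}r_u-J_\theta(\hat\pi)$. Hence
$$J_\theta(\pi_\theta)-J_\theta(\hat\pi)\le\frac{3H^4C}K+\sum_{u=0}^{H-1}I_u(\theta).\tag{11}$$

Under both $\pi_\theta$ and $\mu^\theta_{0,u}$, the latent path is independent of $\xi$ given $s_0$. By Lemma 1, the ratio
$$\omega(s_0,z):=\frac{\mathbb P^\pi(\mathcal C_u,\ s_u=z\mid s_0)}{P_{0,u}(z\mid s_0)},\qquad\text{with }0/0=0,$$
lies in $[0,K]$. It follows that $I_u(\theta)$ is the expectation under $P_\theta^{\pi^{\theta,u}}$ of
$$f_\theta:=A\,\omega\big(\phi(x_0),\phi(x_u)\big)\,\big(\mathbb 1\{a_u=\pi_\theta(x_u)\}-\mathbb 1\{a_u=\hat\pi_u(x_0,x_u)\}\big)\,S_u .$$

This function of the observed episode is bounded in absolute value by $AKH$. By the choice of $\hat\pi_u$, its expectation under $\bar P_u$ is nonpositive. Convexity, the triangle inequality, (1) and (10) now give
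$$\mathbb E_\theta I_u(\theta)\le AKH\ \mathbb E_\theta\big\|P_\theta^{\pi^{\theta,u}}-\bar P_u\big\|_1\le2AKH(\Delta_k+\eta)\le2AHK^{-2}.$$
Averaging (11) over $\theta$ bounds the expected gap by $3H^4C/K+2AH^2/K^2\le\varepsilon/2$. ∎

### E.2 Proof of Theorem 1

There are finitely many deterministic learners that use $n$ episodes and output a deterministic policy, and the risk is bounded. By the minimax theorem, it suffices to attain Bayes risk at most $\varepsilon$ for every finitely supported prior over instances.

Fix such a prior. Before each episode, let $q$ be the posterior law of $\theta$, and let $\rho_\theta$ be the posterior mean of $\rho$ given $\theta$. For fixed $\theta$, Assumptions 1 and 2 are preserved under mixtures of $\rho$. Hence $(\theta,\rho_\theta)$ is an instance.

Episode laws and values are linear in $\rho$. Given the data and $\theta$, the next episode thus has law $P_\theta^\pi$, and a policy $\pi$ has expected value $J_\theta(\pi)$.

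If (1) holds, the learner stops and outputs the policy of Theorem 2. Its conditional risk is then at most $\varepsilon/2$.

Otherwise, the learner plays a policy $\pi$ that violates (1). With $\bar P^\pi:=\mathbb E_{\theta\sim q}P_\theta^\pi$, the conditional mutual information between $\theta$ and the episode is
$$\mathbb E_\theta\,\mathrm{KL}(P_\theta^\pi,\bar P^\pi)\ \ge\ \mathbb E_\theta\,\mathrm{He}^2(P_\theta^\pi,\bar P^\pi)\ \ge\ \tfrac12\,\mathbb E_{\theta,\theta'}\mathrm{He}^2(P_\theta^\pi,P_{\theta'}^\pi)\ >\ \eta^2/2 .$$
The middle step uses $\mathbb E\|X-X'\|^2\le2\,\mathbb E\|X-c\|^2$ for independent copies $X,X'$ and any fixed vector $c$.

The total information about $\theta$ is at most $\log|\Theta|$. So the learner uses all $n$ episodes with probability at most $2\log|\Theta|/(n\eta^2)\le2/K$, and on this event it loses at most $H$. The Bayes risk is at most $\varepsilon/2+2H/K\le\varepsilon$. ∎

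## F Proof of Propositions 1–2 and Corollary 1

### F.1 Proof of Proposition 1

At step $h<j$, the latent state consists of a fresh uniform bit $b_h$ and the record $y_i=a_i\oplus b_i$ for $i<h$. From step $j$ on, the state is the full record $y\in\{0,1\}^j$. The only reward is $\mathbb 1\{y=0\}$, given at step $j$. The latent policy $a_h=b_h$ has value one, and the coverability is $2^j$.

For $c\in\{0,1\}^j$, instance $c$ displays $b_h\oplus c_h$ and $y_i\oplus c_i$. Its decoder removes these masks. The observed dynamics are the same for every $c$, and the reward is one exactly when the displayed record equals $c$.

Draw $c$ uniformly. Until the first reward, the interaction coincides with one that does not depend on $c$. The probability of a reward in the $n$ training episodes or in one further episode of $\hat\pi$ is thus at most $(n+1)/2^j$. Hence $\mathbb E J(\hat\pi)\le(n+1)/C$. ∎

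### F.2 Proof of Proposition 2

Extend latent states and observations by a seed $i\in[N]$ that is uniform at the start and constant during the episode. Decoders copy the seed, and latent policies ignore it. The parameters $A,H,C,|\Phi|,|\mathcal M|$ do not change.

Draw $g^{(1)},\dots,g^{(N)}$ independently from the law of $g$. Consider the instance in which the state $(s,i)$ emits $(g^{(i)}_h(s),i)$. It is noiseless, so the assumed learner has risk at most $\varepsilon$ on it.

In the original instance, run this learner while appending a fresh uniform seed to each episode. Execute its output in the same way. Unless a seed repeats among the $n$ training episodes and the test episode, this interaction has the same law as the interaction with the random noiseless instance. The optimal values also agree, because rewards are latent. The risk is therefore at most $\varepsilon+H(n+1)^2/N$, which is at most $2\varepsilon$ for large $N$. ∎

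### F.3 Proof of Corollary 1

Assumption 2 holds with $C=S$ for every kernel. Let $\mathcal M$ contain all deterministic Markov policies, paired with all kernels whose entries are multiples of $1/N$. Then
$$\log|\mathcal M|\le S^2AH\log(N+1)+SH\log A .$$
One such kernel is within $S/N$ of the true kernel in every row, in $\ell_1$ norm. Pair it with the true optimal policy, and apply Theorem 1 with accuracy $\varepsilon/2$.

Couple the true and the rounded dynamics over the $n$ training episodes, one episode of $\hat\pi$ and one episode of the optimal policy. This changes the risk by at most $(n+2)H^2S/N$. Since $n$ grows only logarithmically in $N$, some $N=\big((SAH/\varepsilon)^{\log H}\log(2|\Phi|)\big)^{O(1)}$ makes this term at most $\varepsilon/2$. The stated bound on $n$ follows. ∎
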